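# Convergence and Failure of the EM Algorithm when a Categorical Confounder and Outcome Are Both Self-Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a confounder and an outcome each influence their own missingness, a completeness condition identifies average, direct and indirect effects, and the EM algorithm has been proposed for estimating them. We ask whether the algorithm reaches the distribution that has been identified. We consider saturated models in which both variables have $J$ categories, all probabilities are positive and completeness holds. For $J=2$, with probability tending to one, EM converges to the maximum likelihood estimator from every interior starting value. The same holds for every $J$ if the missingness of one variable is in fact ignorable, or if the two self-censoring effects satisfy an explicit bound. For every $J\ge3$, however, there are open sets of distributions and starting values for which EM converges to a wrong distribution, however large the sample. For $J\ge4$ this can happen with all nonresponse probabilities arbitrarily small. For $J\ge5$ it happens under almost every pair of response mechanisms, for a suitable joint distribution of the two variables. An exact three-category example shows that the limit can give the average treatment effect the wrong sign.

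## 1 Introduction

Causal effects in observational studies are functionals of the joint distribution of confounders, treatment and outcome. Sensitive variables, such as wealth and mental health, are often withheld because of their own values. This form of missingness not at random (MNAR) is called self-censoring. An analysis of such data needs an argument that the joint distribution is identified, and also a procedure that finds it.

Identification has been studied extensively. D'Haultfœuille (2010) used completeness to identify a self-censored outcome. Yang et al. (2019) treated missing confounders, Zuo et al. (2025) a missing mediator and outcome, and Li et al. (2023) several self-censored outcomes. Ria, Islam and Latif (2026) considered a confounder and an outcome that are both incomplete. In their Mechanisms III and VI, which they apply to education and depression, both variables are self-censoring. They establish identification under completeness and estimate the effects with the EM algorithm (Dempster et al., 1977).

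Much less is known about the likelihood that EM climbs. General theory concerns convergence to stationary points (Wu, 1983). For two categorical variables missing at random, there is only one local maximum (Hoşten and Sullivant, 2007). For nonignorable models, the literature gives closed-form estimates and conditions under which the maximum lies on the boundary (Baker and Laird, 1988; Baker et al., 1992; Ghosh and Vellaisamy, 2020). Boundary fixed points of EM have also been described for latent class models (Kubjas et al., 2015; Allman et al., 2019). Global convergence is known for some Gaussian latent variable models (Xu et al., 2016; Daskalakis et al., 2017; Dagan et al., 2022), and it fails for equally weighted mixtures of three Gaussians (Jin et al., 2016). These results do not tell us whether an identified, correctly specified model with two self-censoring variables can mislead EM in an arbitrarily large sample.

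The objective of this study is to answer that question for saturated models with $J$ categories per variable. Under positivity and completeness, EM is globally convergent at every distribution if and only if $J=2$. For $J\ge4$, no positive upper bound on the nonresponse probabilities restores this guarantee. For $J\ge5$ and almost every response mechanism for the confounder, the guarantee holds for all joint distributions exactly when the outcome's missingness is ignorable.

Section 2 recalls the causal estimands. Section 3 presents the model and the results on convergence and failure. Section 4 gives an exact example, and Section 5 discusses the findings. Three lemmas are proved in the Supplementary Sections.

## 2 Causal Estimands

### 2.1 Average Treatment Effect

Let $A$ be a fully observed binary treatment, $X$ a confounder and $Y$ a numerically scored outcome. Under consistency, positivity and unconfoundedness, the average treatment effect is

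$$\tau=\sum_x\{E(Y\mid A=1,x)-E(Y\mid A=0,x)\}P(x).\tag{1}$$

### 2.2 Natural Direct and Indirect Effects

Let $M$ be a fully observed categorical mediator. Under sequential ignorability (Imai et al., 2010),

$$\mu(a,a')=E\{Y(a,M(a'))\}=\sum_{x,m}E(Y\mid a,m,x)P(m\mid a',x)P(x).$$

The natural direct and indirect effects are $\mu(1,0)-\mu(0,0)$ and $\mu(1,1)-\mu(1,0)$. All three effects are estimated by substituting the distribution fitted by EM.

## 3 Estimation with Self-Censoring Confounder and Outcome

### 3.1 Missingness Mechanism and the EM Algorithm

Let $R^X$ and $R^Y$ equal one when $X$ and $Y$ are observed. A *stratum* is a value of $A$ for the average effect, and a value of $(A,M)$ for mediation. Mechanisms III and VI of Ria et al. (2026) can then be stated together.

*Assumption 1:* Within each stratum, $R^X\perp\!\!\!\perp(Y,R^Y)\mid X$ and $R^Y\perp\!\!\!\perp(X,R^X)\mid Y$.

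With saturated models, EM acts separately on each stratum, so we fix one. Completeness in both directions requires $X$ and $Y$ to have the same number $J\ge2$ of categories. The parameter is $\phi=(p,\pi,\rho)$, where

$$p_{xy}=P(X=x,Y=y),\qquad \pi_x=P(R^X=1\mid X=x),\qquad \rho_y=P(R^Y=1\mid Y=y).$$

We call $\phi$ *interior* if all these probabilities lie in $(0,1)$. Define the complete-case table and the nonresponse odds by

$$\Theta_{xy}=p_{xy}\pi_x\rho_y,\qquad \zeta_x=(1-\pi_x)/\pi_x,\qquad \eta_y=(1-\rho_y)/\rho_y.$$

Record a missing value as an extra category "?". Indices $x,y$ run over the original categories, while $i,j$ also include "?". A subscript $+$ denotes summation. The observed-data distribution is

$$P_\phi=\Psi(\Theta,\zeta,\eta)=\begin{pmatrix}\Theta&\Theta\eta\\ \zeta^\top\Theta&\zeta^\top\Theta\eta\end{pmatrix}.\tag{2}$$

It has left null vector $\alpha=(-\zeta,1)$ and right null vector $\beta=(-\eta,1)$. Stars denote true values.

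*Assumption 2:* The true parameter $\phi^*$ is interior and $p^*$ is nonsingular.

Nonsingularity is the completeness condition. It identifies $\phi^*$, because the last row and column of (2) can be solved for $\zeta$ and $\eta$.

**Estimation**

Let $\nu$ be the table of observed proportions. Maximizing the likelihood is the same as minimizing $D_\nu(\phi)=\mathrm{KL}(\nu\,\|\,P_\phi)$. The E-step distributes each incomplete cell of $\nu$ over its possible completions according to the current parameter. The M-step reads the update $\phi^+$ from the completed tables of $(X,Y)$, $(X,R^X)$ and $(Y,R^Y)$.

When $P=P_\phi$ is positive, put

$$u_{ij}=\nu_{ij}/P_{ij}-1,\qquad f_x=u_{x?}+\zeta_xu_{??},\qquad g_y=u_{?y}+\eta_yu_{??}.$$

The update is then

$$\begin{aligned}p^+_{xy}&=p_{xy}+\Theta_{xy}(u_{xy}+\zeta_xu_{?y}+\eta_yf_x),\\ p^+_{x+}(1-\pi_x^+)&=p_{x+}(1-\pi_x)\{1+(\Theta g)_x/P_{x+}\},\\ p^+_{+y}(1-\rho_y^+)&=p_{+y}(1-\rho_y)\{1+(\Theta^\top f)_y/P_{+y}\}.\end{aligned}\tag{3}$$

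A fixed point therefore satisfies

$$u_{xj}=-\zeta_xu_{?j}+f_x\beta_j,\qquad \zeta_x(\Theta g)_x=0,\qquad \eta_y(\Theta^\top f)_y=0.\tag{4}$$

We call a fixed point *terminal* if $P_\phi$ is positive and, entrywise,

$$\Theta g\le0,\qquad \Theta^\top f\le0.\tag{5}$$

*Definition 1:* EM is *globally convergent* at $\phi^*$ if, for all $\nu$ in a neighborhood of $P^*$, the likelihood has a unique maximizer and EM converges to it from every interior starting value. EM *can be trapped* at $\phi^*$ if there is $\delta>0$ such that, for all $\nu$ in a neighborhood of $P^*$ and all starting values in some fixed nonempty open set, its limit satisfies $\det p\cdot\det p^*\le-\delta$.

Under independent sampling, $\nu$ lies in any given neighborhood of $P^*$ with probability tending to one. Both properties therefore describe large samples as well as the population. Both hold on open sets of true parameters.

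*Lemma 1:* Let $\nu$ be positive and the starting value interior. On the segment from any iterate $\phi$ to $\phi^+$, the function $D_\nu$ is at most $D_\nu(\phi)$. The iterates converge to a terminal point.

*Lemma 2:* Under Assumptions 1 and 2, if $\phi^*$ is the only terminal point for $\nu=P^*$, then EM is globally convergent at $\phi^*$.

Both lemmas are proved in Supplementary Section S1.

### 3.2 Global Convergence

We measure the strength of self-censoring by

$$\omega_X=\frac{\max_x\pi_x^*}{\min_x\pi_x^*}-1,\qquad \omega_Y=\frac{\max_y\rho_y^*}{\min_y\rho_y^*}-1.$$

Let $r_X=P^*_{?+}$ and $r_Y=P^*_{+?}$ be the missing proportions, and let $\Theta_{\min}=\min_{x,y}\Theta^*_{xy}$.

*Theorem 1:* Under Assumptions 1 and 2, EM is globally convergent at $\phi^*$ if either

(a) $J=2$, or

(b) $\omega_X\omega_Y<4J\,\Theta_{\min}^2\sqrt{r_Xr_Y}$.

Condition (b) holds whenever one response probability is constant, whatever the other mechanism and the missing proportions may be. It does not involve the smallest singular value of $p^*$.

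**Proof**

Let $\phi$ be terminal for $\nu=P^*$. By Lemma 2 and identification, it suffices to show that $u=0$.

We have $P_{?j}=\sum_x\zeta_xP_{xj}$ and $P^*_{?j}=\sum_x\zeta_x^*P^*_{xj}$. Substituting $P^*_{ij}=P_{ij}(1+u_{ij})$ and (4) into the second relation gives, for every $j$,

$$\sum_x(\zeta_x^*-\zeta_x)P_{xj}=u_{?j}\sum_x\zeta_x(1+\zeta_x^*)P_{xj}-\beta_j\sum_x\zeta_x^*f_xP_{xj}.\tag{6}$$

Multiply by $u_{?j}$ and sum over $j$. Since $\sum_jP_{xj}u_{?j}=(\Theta g)_x$, the left side is nonpositive by (4) and (5). Hence

$$\sum_{x,j}\zeta_x(1+\zeta_x^*)P_{xj}u_{?j}^2\le\sum_{x,j}\zeta_x^*f_xP_{xj}\beta_ju_{?j}.\tag{7}$$

If $f=0$, then (7) gives $u_{?j}=0$ for all $j$, and (4) gives $u=0$. By the symmetry between $X$ and $Y$,

$$f=0\ \text{ or }\ g=0\quad\Longrightarrow\quad u=0.\tag{8}$$

*Part (a).* We first show that $p$ is nonsingular. Otherwise it has rank one, so $(X,R^X)$ and $(Y,R^Y)$ are independent under $\phi$. The E-step then imputes missing values of $X$ and $Y$ independently, from fixed distributions $h^X$ and $h^Y$. Consequently

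$$p=p^+=H_X^\top p^*H_Y,\qquad H_X=\mathrm{diag}(\pi^*)+(1-\pi^*)(h^X)^\top,$$

with $H_Y$ defined likewise. Now $\det H_X=(1+\sum_xh^X_x\zeta_x^*)\prod_x\pi^*_x>0$, and similarly $\det H_Y>0$. Thus $p$ is nonsingular, a contradiction.

By (8) we may suppose that $f\ne0$. Every column of $\Theta$ with $\eta_y>0$ is orthogonal to $f$, by (4). As $J=2$, these columns are proportional. So are the columns of $P$ indexed by $G=\{j:\beta_j\ne0\}$.

Write $P_{ij}=h_j\sum_{l\in G}P_{il}$ for $j\in G$. The relation $P\beta=0$ gives $\sum_{j\in G}h_j\beta_j=0$. Define $\bar u_j=\sum_{l\in G}h_lu_{?l}$ for $j\in G$, and $\bar u_j=u_{?j}$ otherwise. For every $x$,

$$\sum_jP_{xj}\bar u_j=(\Theta g)_x,\qquad \sum_jP_{xj}u_{?j}\bar u_j=\sum_jP_{xj}\bar u_j^2,\qquad \sum_jP_{xj}\beta_j\bar u_j=0.$$

Multiplying (6) by $\bar u_j$ and summing therefore gives $\sum_{x,j}\zeta_x(1+\zeta^*_x)P_{xj}\bar u_j^2\le0$. It follows that $\bar u=0$, so $\Theta g=0$ and $g=0$. Now (8) applies.

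*Part (b).* Put $U_X=\sum_jP_{?j}u_{?j}^2$ and $U_Y=\sum_iP_{i?}u_{i?}^2$. By (4), $\beta_j\sum_xf_xP_{xj}=0$ for every $j$. We may thus subtract any constant from $\zeta^*$ on the right of (7).

Subtract the midpoint of its range. The resulting entries are at most $\omega_X(1+\min\zeta^*)/2$ in absolute value. The left side of (7) is at least $(1+\min\zeta^*)U_X$. Also,

$$\sum_jP_{xj}\beta_ju_{?j}=\pi_x\sum_yp_{xy}(1-\rho_y)(u_{??}-u_{?y}).$$

Therefore

$$U_X\le\frac{\omega_X}{2}\sum_{x,y}p_{xy}(1-\rho_y)\,|\pi_xf_x|\,|u_{??}-u_{?y}|\le\frac{\omega_X}{2}\sqrt{U_YW},\tag{9}$$

where $W=\sum_y(1-\rho_y)(u_{??}-u_{?y})^2$. The last step uses the Cauchy–Schwarz inequality, $p_{+y}\le1$, and $(\pi_xf_x)^2\le\pi_xu_{x?}^2+(1-\pi_x)u_{??}^2$.

At a fixed point, $p_{xy}\ge\Theta_{\min}$, $\rho_y\ge P^*_{+y}\ge J\Theta_{\min}$ and $\sum_x(1-\pi_x)\ge r_X$. Bounding a second moment below by a variance gives

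$$U_X\ge\sum_{x,y}p_{xy}(1-\pi_x)\rho_y(1-\rho_y)(u_{??}-u_{?y})^2\ge J\Theta_{\min}^2r_XW.$$

Combining this with (9), and then exchanging the variables, we obtain

$$U_X\le\frac{\omega_X^2}{4J\Theta_{\min}^2r_X}U_Y,\qquad U_Y\le\frac{\omega_Y^2}{4J\Theta_{\min}^2r_Y}U_X.$$

Under (b), the product of the two coefficients is less than one. Thus $U_Y=0$, so $f=0$, and (8) applies. ∎

### 3.3 Convergence to a Wrong Distribution

*Theorem 2:* Fix $\pi^*,\rho^*\in(0,1)^J$ under Assumption 1. In each of the following cases there is a positive nonsingular table $p^*$ such that EM can be trapped at $(p^*,\pi^*,\rho^*)$.

(a) $J\ge3$ and $\omega_X\omega_Y>1$.

(b) $J\ge4$, $\rho^*$ is not constant, and $\zeta^*$ has $J-1$ entries equal to some $z>0$, with the remaining entry sufficiently small in terms of $z$ and $\rho^*$.

(c) $J\ge5$, $\rho^*$ is not constant, and no $J-1$ entries of $\pi^*$ are equal.

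The roles of $X$ and $Y$ may be exchanged. Part (a) shows that Theorem 1(a) fails for every larger $J$. Part (b) allows all nonresponse probabilities to be arbitrarily small. Part (c) covers almost every pair of mechanisms, including pairs arbitrarily close to ignorable ones. Together with Theorem 1(b), it gives an exact characterization.

*Corollary 1:* Let $J\ge5$ and fix $\pi^*,\rho^*\in(0,1)^J$, with no $J-1$ entries of $\pi^*$ equal. Under Assumption 1, EM is globally convergent for every positive nonsingular $p^*$ if and only if $\rho^*$ is constant.

The idea behind Theorem 2 is that singular tables can form a barrier. We find a parameter whose determinant has the wrong sign and whose likelihood exceeds that of every parameter with a singular table. By Lemma 1, EM cannot cross the barrier. The next lemma, proved in Supplementary Section S2, reduces this construction to one inequality.

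*Lemma 3:* Let $\zeta^*,\eta^*,\zeta,\eta$ be positive vectors, and suppose that $d=\zeta^*-\zeta$ and $e=\eta^*-\eta$ satisfy $d_J=e_J=0$. Let $\Theta$ be a nonnegative matrix with $d^\top\Theta=0$ and $\Theta e=0$. Define

$$\begin{aligned}I_1&=\sum_{x,y}\Theta_{xy}d_x^2\eta_y(1+\eta_y^*),& C_1&=\sum_{x,y}\Theta_{xy}d_xe_y\zeta_x^*\eta_y,\\ I_2&=\sum_{x,y}\Theta_{xy}e_y^2\zeta_x(1+\zeta_x^*),& C_2&=\sum_{x,y}\Theta_{xy}d_xe_y\zeta_x\eta_y^*.\end{aligned}$$

If $C_1C_2>I_1I_2$, then EM can be trapped at some $\phi^*$ that satisfies Assumption 2 and has odds $\zeta^*,\eta^*$.

**Proof of Theorem 2**

For a nonnegative vector $v$ orthogonal to $d$, put

$$V_X(v)=\sum_xv_xd_x^2,\qquad S_X(v)=\sum_xv_xd_x\zeta_x^*,\qquad N_X(v)=\sum_xv_x\zeta_x(1+\zeta_x^*).$$

Define $V_Y(w),S_Y(w),N_Y(w)$ in the same way for nonnegative $w$ orthogonal to $e$. A term $vw^\top$ in $\Theta$ contributes

$$\big(V_XN_Y,\ \ N_XV_Y,\ \ S_X(S_Y-V_Y),\ \ (S_X-V_X)S_Y\big)\tag{10}$$

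to $(I_1,I_2,C_1,C_2)$. Below, unlisted coordinates of $d,e,v,w$ are zero. In each construction, $\zeta=\zeta^*-d$ and $\eta=\eta^*-e$ are positive.

*Part (a).* Label the categories so that $\zeta_1^*$ is the largest entry of $\zeta^*$ and $\zeta_2^*$ the smallest. For large $L$, take $d=(\zeta_1^*-1/L,\,-L)$ and $v=(1/d_1,\,1/L)$. As $L\to\infty$,

$$V_X\to\infty,\qquad S_X=\zeta_1^*-\zeta_2^*,\qquad N_X\to1+\zeta_2^*.$$

Thus $S_X(S_X-V_X)/(V_XN_X)\to-\omega_X$. Choose $e$ and $w$ in the same way. For $\Theta=vw^\top$, formula (10) gives $C_1C_2/(I_1I_2)\to\omega_X\omega_Y>1$.

*Parts (b) and (c).* Label the outcome categories so that $\eta_2^*>\eta_3^*$. With $s=\eta_3^*/2$, take

$$e=(-L,-s,s),\qquad w_1=\big(L^{-2},0,(sL)^{-1}\big),\qquad w_2=(0,1,1).$$

As $L\to\infty$, we have $V_Y(w_1)\to1$, while $S_Y(w_1)$ and $N_Y(w_1)$ tend to zero. The quantities attached to $w_2$ do not depend on $L$. In particular, $\chi=-S_Y(w_2)/N_Y(w_2)$ is a positive constant determined by $\eta^*$.

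Set $\Theta=v_1w_1^\top+\gamma v_2w_2^\top$. Letting $L\to\infty$ and then $\gamma\downarrow0$ in (10) gives

$$\frac{C_1C_2}{I_1I_2}\longrightarrow\chi\,\frac{S_X(v_1)}{N_X(v_1)}\left\{\frac{S_X(v_2)}{V_X(v_2)}-1\right\}.\tag{11}$$

It remains to choose $d,v_1,v_2$ so that this limit exceeds one.

For (b), label the small entry $\zeta_3^*=\lambda<z$. Take

$$d=(z/2,\lambda,-\lambda),\qquad v_1=(2/z,0,1/\lambda),\qquad v_2=(0,1,1).$$

The limit in (11) is

$$\chi\,\frac{z-\lambda}{3+z+2\lambda}\left(\frac{z-\lambda}{2\lambda}-1\right),$$

which exceeds one for all sufficiently small $\lambda$.

For (c), the hypothesis provides two disjoint pairs of categories with unequal odds. Label them so that $\zeta_1^*>\zeta_2^*$ and $\zeta_3^*>\zeta_4^*$. Take

$$d=(\zeta_1^*/2,-\zeta_1^*/2,\lambda,-\lambda),\qquad v_1=(1,1),\qquad v_2=(0,0,1,1).$$

Then $S_X(v_1)/N_X(v_1)$ is positive and does not depend on $\lambda$, whereas $S_X(v_2)/V_X(v_2)=(\zeta_3^*-\zeta_4^*)/(2\lambda)$. Again (11) exceeds one for small $\lambda>0$.

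In every case the lower bound on $J$ ensures that $d_J=e_J=0$, so Lemma 3 applies. ∎

## 4 An Exact Example

The tables produced by Lemma 3 are close to singular. The following example shows that EM can also fail when the confounder and the outcome determine each other.

Let $X\in\{0,1,2\}$ have probabilities $(192,28,448)/668$, and let $Y(0)=Y(1)=X$, so that $\tau=0$. Treatment is randomized with probability $1/2$, and the control arm is fully observed. In the treated arm, $\pi^*=\rho^*=(1/8,1,5/8)$. For that arm, consider the parameter $\bar\phi$ with

$$668\,\bar p=\begin{pmatrix}3&21&0\\21&63&0\\0&0&560\end{pmatrix},\qquad \bar\pi=\bar\rho=(1,\tfrac13,\tfrac12).$$

**Table 1.** Observed-data probabilities in the treated arm, multiplied by 668. Values under $\bar\phi$ are in parentheses.

| | $Y=0$ | $Y=1$ | $Y=2$ | $Y=\,?$ |
|---|---|---|---|---|
| $X=0$ | 3 (3) | 0 (7) | 0 (0) | 21 (14) |
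| $X=1$ | 0 (7) | 28 (7) | 0 (0) | 0 (14) |
| $X=2$ | 0 (0) | 0 (0) | 175 (140) | 105 (140) |
| $X=\,?$ | 21 (14) | 0 (14) | 105 (140) | 210 (168) |

We verify that $\bar\phi$ is an attracting fixed point. The EM map is smooth in $(\phi,\nu)$ near $(\bar\phi,P^*)$, because every incomplete cell has positive fitted probability and the margins of $\bar p$ are positive. For $\nu=P^*$ it preserves the face

$$p_{02}=p_{20}=p_{12}=p_{21}=1-\pi_0=1-\rho_0=0.$$

On this face, the only variable part of the E-step is the share $s$ of the 210 doubly missing units assigned to $(1,1)$, the rest going to $(2,2)$. The next share is $s^+=210B_1/(B_1+B_2)$, where

$$B_1=(28+s)\left(\frac{21+s}{49+s}\right)^2,\qquad B_2=\frac{(315-s)^2}{595-s}.$$

At $s=35$, the M-step returns $\bar\phi$, and $B_1=28$, $B_2=140$, $s^+=35$. There,

$$\frac{ds^+}{ds}=\frac{175}{6}\left(\frac1{63}+\frac2{56}-\frac2{84}+\frac2{280}-\frac1{560}\right)=\frac{835}{864}<1.$$

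Each of the six coordinates defining the face is updated by multiplication. Using the ratios in Table 1, the multipliers at $\bar\phi$ are

$$\begin{aligned}p_{20},\ p_{02}:&\quad \tfrac12\cdot\tfrac32=\tfrac34,\\ p_{21},\ p_{12}:&\quad \tfrac13\cdot\tfrac34+\tfrac13\cdot\tfrac54=\tfrac23,\\ 1-\pi_0,\ 1-\rho_0:&\quad \tfrac18\cdot\tfrac32+\tfrac78\cdot\tfrac23\cdot\tfrac54=\tfrac{11}{12}.\end{aligned}$$

The Jacobian is block triangular, so its spectral radius is $835/864$. Hence EM is a contraction near $\bar\phi$ in a suitable norm, and it converges to $\bar\phi$ from all nearby starting values.

At this limit, the treated means given $X$ are $(7/8,3/4,2)$, and the pooled distribution of $X$ is $(108,56,504)/668$. Equation (1) gives

$$\hat\tau=\frac{108\cdot\frac78-56\cdot\frac14}{668}=\frac{161}{1336}\approx0.12.$$

This example has zero cells, but the contraction persists under small changes in $\nu$. The conclusion therefore extends to large samples from nearby distributions whose treated arm satisfies Assumption 2. Some of these have $\tau<0$, while the EM limit remains close to $0.12$.

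## 5 Discussion

For two self-censoring categorical variables, identification does not ensure that EM finds the identified distribution. It does in the binary case, and whenever one of the two mechanisms is ignorable. With more categories, the likelihood can have a wrong local maximum that persists as the sample grows.

The proofs have two practical consequences. First, wrong limits have a recognizable form. By (4) and (8), any wrong population limit with a nonsingular table has $\pi_x=1$ for some $x$ and $\rho_y=1$ for some $y$. A fit in which some level of each variable is never missing may thus be an artifact of the starting value, even when the model is correct.

Second, the identification equations supply a safe start. One can solve (2) for $\zeta$ and $\eta$ using the observed table, and normalize. With probability tending to one, this start is interior, and its divergence tends to zero. The EM limit has no larger divergence, so it lies near $\phi^*$, where the only fixed point is the maximum likelihood estimator (Section S1).

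The study has several limitations. It concerns saturated categorical models, and does not cover the continuous variables or restricted logistic models in the simulations of Ria et al. (2026). Theorem 2 gives an open set of bad starting values, but does not say how often a particular software default falls in it. Finally, the theorems leave some response mechanisms unclassified. In particular, we do not know whether $\omega_X\omega_Y\le1$ ensures global convergence when $J=3$.

## Supplementary Section S1: Proofs of Lemmas 1 and 2

The ascent inequality below is standard (Dempster et al., 1977; Csiszár and Tusnády, 1984). Convergence of the iterates follows the method of Absil et al. (2005), applied in square-root coordinates to accommodate the boundary.

**Proof of Lemma 1**

Let $F_\phi$ be the distribution of $(X,Y,R^X,R^Y)$ and $Q$ the completed table from the E-step. Since $Q$ is positive, all iterates are interior. Jensen's inequality gives

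$$D_\nu(\phi)-D_\nu(\phi')\ge\sum Q\log(F_{\phi'}/F_\phi).$$

The right side is concave in $\phi'$ and vanishes at $\phi$. At $\phi^+$ it equals $\mathrm{KL}(F_{\phi^+}\|F_\phi)\ge0$, because $Q$ and $F_{\phi^+}$ share the three pairwise margins used in the M-step. This proves the claim about the segment.

Suppose that all entries of $\nu$ are at least $c>0$. After an update, all entries of $p,\pi,\rho$ are at least $c$. So are at least one $1-\pi_x$ and at least one $1-\rho_y$. All updated iterates, and all terminal points, thus lie in the compact set $\Phi=\{\phi:P_\phi\ge c^3\text{ entrywise}\}$.

Use the coordinates $\psi=(p,\sigma,\sigma')$, where $\sigma=\sqrt{1-\pi}$ and $\sigma'=\sqrt{1-\rho}$. In these coordinates, $D_\nu$ is real analytic near $\Phi$. The chain rule for KL divergence, together with its lower bound by squared Hellinger distance, gives

$$D_\nu(\psi)-D_\nu(\psi^+)\ge c_1\|\psi^+-\psi\|^2\tag{12}$$

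on $\Phi$, for some $c_1>0$. Direct differentiation gives

$$-\frac{\partial D_\nu}{\partial p_{xy}}=\frac{p^+_{xy}}{p_{xy}},\qquad -\frac{\partial D_\nu}{\partial\sigma_x}=\frac{2p^+_{x+}}{\pi_x}\left(1+\frac{\sigma_x^+}{\sigma_x}\right)(\sigma_x^+-\sigma_x),$$

and similarly for $\sigma'$. By (3), the ratio $\sigma_x^+/\sigma_x$ is bounded on $\Phi$. The gradient within the constraint $\sum p_{xy}=1$ therefore satisfies

$$\|\nabla D_\nu(\psi)\|\le c_2\|\psi^+-\psi\|.\tag{13}$$

Let $\bar\psi$ be an accumulation point, so that $\delta_t=D_\nu(\psi_t)-D_\nu(\bar\psi)$ decreases to zero. If some $\delta_t=0$, the sequence is constant from then on, by (12).

Otherwise we use the Łojasiewicz inequality (see Absil et al., 2005). For a function $D$ that is real analytic near $\bar\psi$, it states that $|D(\psi)-D(\bar\psi)|^b\le c_3\|\nabla D(\psi)\|$ on some neighborhood, for some $b\in(0,1)$ and $c_3>0$. Whenever $\psi_t$ lies in that neighborhood, (12) and (13) give

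$$\delta_t^{1-b}-\delta_{t+1}^{1-b}\ge(1-b)\delta_t^{-b}(\delta_t-\delta_{t+1})\ge c_4\|\psi_{t+1}-\psi_t\|,$$

with $c_4>0$. Summing from an iterate sufficiently close to $\bar\psi$ shows that the remaining path has finite length and never leaves the neighborhood. So the iterates converge, and by continuity their limit is a fixed point.

If $(\Theta g)_x>0$ at the limit, (3) would make the positive sequence $p_{x+}(1-\pi_x)$ grow geometrically, which is impossible. The same argument applies to $\Theta^\top f$. The limit is therefore terminal. ∎

**Proof of Lemma 2**

Solving (2) gives a smooth left inverse of $\phi\mapsto P_\phi$ near $\phi^*$. The Fisher information, which is the Hessian of $D_{P^*}$ at $\phi^*$, is thus positive definite. Choose an open ball $B$ of interior parameters around $\phi^*$ on which $D_\nu$ is strictly convex for all $\nu$ near $P^*$.

Conditions (4) and (5) are closed in $(\phi,\nu)$. By compactness of $\Phi$ and the hypothesis, all terminal points lie in $B$ when $\nu$ is close enough to $P^*$. All global minimizers do too, by $D_\nu(\phi^*)\to0$, Pinsker's inequality and identification.

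The derivative formulas above show that an interior fixed point is stationary. Since $B$ contains at most one stationary point, every terminal point equals the unique minimizer. Lemma 1 completes the proof. ∎

## Supplementary Section S2: Proof of Lemma 3

Near a singular table, maximizing the likelihood reduces to a weighted low-rank approximation problem. Such problems are known to admit local minima (Srebro and Jaakkola, 2003). Here the weights are dictated by the table itself, and the data must come from the model.

*Step 1: a singular reference distribution.* Put $P_0=\Psi(\Theta,\zeta,\eta)=\Psi(\Theta,\zeta^*,\eta^*)$. For functions on its cells, define $\langle k,l\rangle=\sum_{i,j}P_{0,ij}k_{ij}l_{ij}$. Let $\tilde d=(d,0)=\alpha-\alpha^*$ and $\tilde e=(e,0)=\beta-\beta^*$, and set

$$\begin{aligned}(k_1,k_2,k_3,k_4)&=(\alpha\otimes\beta,\ \tilde d\otimes\beta,\ \alpha\otimes\tilde e,\ \tilde d\otimes\tilde e),\\ (k_1^*,k_2^*,k_3^*,k_4^*)&=(\alpha^*\otimes\beta^*,\ \tilde d\otimes\beta^*,\ \alpha^*\otimes\tilde e,\ \tilde d\otimes\tilde e).\end{aligned}$$

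Let $\Gamma=(\langle k_r,k_s^*\rangle)_{r,s\le3}$. Substitution gives

$$\Gamma_{22}=I_1,\qquad\Gamma_{33}=I_2,\qquad\Gamma_{23}=C_1,\qquad\Gamma_{32}=C_2.$$

Because $d_J=e_J=0$, increasing $\Theta_{JJ}$ preserves the hypotheses and changes only $\Gamma_{11}$, which grows without bound. Its cofactor is $I_1I_2-C_1C_2<0$. We may therefore arrange that $\det\Gamma<0$.

Since $C_1\ne0$, the relations $d^\top\Theta=0$ and $\Theta e=0$ force each of $d$ and $e$ to have entries of both signs. The linear space of matrices satisfying these relations thus contains a positive matrix. Matrices of rank $J-1$ are dense in that space. After a small perturbation and a rescaling, we may assume that $\Theta$ is positive of rank $J-1$, that $P_0$ has total mass one, and that still $\det\Gamma<0$.

*Step 2: two opposed directions.* The left and right kernels of $P_0$ are $\mathcal A=\mathrm{span}(\alpha,\tilde d)$ and $\mathcal B=\mathrm{span}(\beta,\tilde e)$. Both lists in Step 1 are bases of $\mathcal H=\mathcal A\otimes\mathcal B$, and every element of $\mathcal H$ has mean zero under $P_0$. Define $h,h^*\in\mathcal H$ by

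$$\langle h,k_r\rangle=\langle h^*,k_r^*\rangle=\mathbf 1\{r=4\},\qquad r=1,\ldots,4.$$

The change between the bases is triangular with unit diagonal. So $\bar\Gamma=(\langle k_r,k_s^*\rangle)_{r,s\le4}$ has the same determinant as the Gram matrix of the $k_r$, which is positive. Expanding $h^*$ in the $k_r$ gives

$$\langle h,h^*\rangle=(\bar\Gamma^{-1})_{44}=\det\Gamma/\det\bar\Gamma<0.$$

Fix $\kappa>0$ such that $\|h^*+\kappa h\|<\|h^*\|$.

*Step 3: the true distribution.* Choose a matrix $Z$ with $d^\top Ze=1$. By subtracting a multiple of $\Theta$, arrange that $\Delta=\Psi(Z,\zeta^*,\eta^*)$ has total mass zero. For small $\varepsilon>0$, let

$$P_\varepsilon^*=\Psi(\Theta+\varepsilon Z,\zeta^*,\eta^*)=P_0+\varepsilon\Delta.$$

The adjugate of $\Theta$ is $c_0ed^\top$ for some $c_0\ne0$. Hence

$$\det(\Theta+\varepsilon Z)=c_0\varepsilon+O(\varepsilon^2),\tag{14}$$

and Assumption 2 holds.

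In what follows, products and quotients of $P_0$ with functions on its cells are entrywise. We have $\alpha^{*\top}\Delta=0$, $\Delta\beta^*=0$ and $\tilde d^\top\Delta\tilde e=1$. Thus $\Delta/P_0=h^*+l$, where $l\perp\mathcal H$ and $l$ has mean zero.

*Step 4: the best singular fit.* Let $P_\varepsilon'$ minimize the divergence from $P_\varepsilon^*$ among model distributions with $\det p=0$. Since $P_0$ is a candidate, this divergence is $O(\varepsilon^2)$. Pinsker's inequality gives $P_\varepsilon'=P_0(1+\varepsilon l_\varepsilon)$ with $l_\varepsilon$ bounded.

For small $\varepsilon$, the matrix $P_\varepsilon'$ has rank $J-1$, so its left kernel converges to $\mathcal A$. Given $v\in\mathcal A$ and $w\in\mathcal B$, choose $v_\varepsilon\to v$ in that kernel. Then

$$0=v_\varepsilon^\top P_\varepsilon'w=\varepsilon\langle l_\varepsilon,v_\varepsilon\otimes w\rangle.$$

Every limit point of $l_\varepsilon$ is therefore orthogonal to $\mathcal H$. A second-order expansion yields

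$$\mathrm{KL}(P_\varepsilon^*\|P_\varepsilon')=\tfrac12\varepsilon^2\|h^*+l-l_\varepsilon\|^2+o(\varepsilon^2)\ge\tfrac12\varepsilon^2\|h^*\|^2+o(\varepsilon^2).\tag{15}$$

*Step 5: a better fit with the wrong sign.* Put $\Delta'=P_0(l-\kappa h)$, which has total mass zero. Its upper-left $J\times J$ block $Z'$ satisfies $d^\top Z'e=-\kappa$.

The function $l-\kappa h$ is orthogonal to $k_1,k_2,k_3$. Thus $\alpha^\top\Delta'$ annihilates $\mathcal B$ and lies in the row space of $P_0$. Likewise, $\Delta'\beta$ lies in its column space. So there are vectors $\xi,\xi'$ with

$$\alpha^\top\Delta'=\xi^\top(\Theta,\ \Theta\eta),\qquad \Delta'\beta=\begin{pmatrix}\Theta\\ \zeta^\top\Theta\end{pmatrix}\xi'.$$

Substituting these relations into (2) gives

$$\Psi(\Theta+\varepsilon Z',\ \zeta+\varepsilon\xi,\ \eta+\varepsilon\xi')=P_0+\varepsilon\Delta'+O(\varepsilon^2).$$

After normalization by a factor $1+O(\varepsilon^2)$, this defines an interior parameter $\phi_\varepsilon$. Since $\det(\Theta+\varepsilon Z')=-\kappa c_0\varepsilon+O(\varepsilon^2)$, its determinant has the opposite sign to (14). Its divergence from $P_\varepsilon^*$ is

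$$\tfrac12\varepsilon^2\|h^*+\kappa h\|^2+o(\varepsilon^2),$$

which is strictly smaller than (15) for small $\varepsilon$.

*Step 6: trapping.* Fix such an $\varepsilon$. The parameter space is compact. The divergence is jointly lower semicontinuous in $(\nu,\phi)$, and continuous at interior $\phi$. Hence there are $t$ and $\delta'>0$ such that, for all $\nu$ near $P_\varepsilon^*$,

$$D_\nu<t\ \text{ on a fixed neighborhood of }\phi_\varepsilon,\qquad D_\nu>t\ \text{ on }\{|\det p|\le\delta'\}.$$

Start EM in that neighborhood. By Lemma 1, the polygonal path through the iterates never meets the second set, and the iterates converge. Their limit has $|\det p|\ge\delta'$, with the sign opposite to that of $\det p^*$. ∎
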